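# Almost-everywhere sensitivity analysis over general convex sets using the universal and entropic barriers

Claude

*Autonomous unpublished manuscript*

We study the penalty-function estimate of the derivatives of a solution and its Lagrange multipliers with respect to problem parameters. The problem functions are twice continuously differentiable. The inequality constraints take the form $g(x,\epsilon)\in K$, where $K$ is *any* closed convex set that has an interior point and contains no line. We prove that, with the universal or the entropic barrier of $K$, the estimates converge to the true derivatives at every Kuhn–Tucker point, for almost every linear perturbation of the objective and shift of the constraints. No smoothness, curvature or definability of $K$ is assumed. Self-concordance alone does not suffice: for a suitable self-concordant barrier of a parabolic region, the estimates fail to converge at every parameter value.

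## 1. Introduction

The aim of this paper is to justify the penalty-function technique of sensitivity analysis when the constraint set has no structure beyond convexity. If $x(\epsilon,r)$ minimizes a penalty function $W(x,\epsilon,r)$, the technique estimates the derivative of the solution by

$$\partial x(\epsilon,r)/\partial\epsilon=-(\nabla^2W)^{-1}\,\partial(\nabla W)/\partial\epsilon .\tag{1.1}$$

Fiacco [10] proved that, for the logarithmic-barrier quadratic-loss function, (1.1) has the correct limit as $r\to0$. He assumed finitely many smooth constraints, second order sufficiency, linear independence and strict complementarity. He expected the approach to carry over to other penalty functions and algorithms.

Barrier methods have since been extended to all convex sets [14]. The convergence results for sensitivities known to us still need special structure: finitely many smooth constraints (see the survey [15]), strictly complementary semidefinite programs [20], or definability in an o-minimal structure, under which derivatives of smoothing families are consistent almost everywhere [18].

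For a general convex set the true derivative still exists almost everywhere. But it need not be continuous, there need be no active manifold, and the implicit function theorem is unavailable at $r=0$. Uniform convergence of solutions yields only weak convergence of their derivatives.

We prove the following for closed convex sets with interior and without lines.

(1) The estimates converge for almost every linear perturbation of the objective and shift of the constraints, provided the barrier is self-concordant and depends on the set in an affinely invariant and continuous way (Theorems 2.1 and 4.1). The universal and entropic barriers qualify.

(2) Neither the restriction on the barrier nor the exceptional null set can simply be dropped (Examples 1 and 2).

(3) For the projection problem and any self-concordant barrier, the *averages* of the estimates along a geometric sequence of values of $r$ converge almost everywhere (Theorem 5.1).

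Section 2 states the result for projections and proves a covering lemma. Section 3 contains the main argument: at almost every point, each affine magnification of $K$ along the trajectory has a group of symmetries, and these force the barrier to give the correct derivative. Section 4 treats the general problem. Examples and extensions follow in Section 5, and related results are discussed in Section 6.

## 2. First order sensitivity of the barrier projection

Call $K\subset\mathbb R^m$ *proper* if it is closed and convex, has an interior point and contains no line. Call $(x,y)$ a *normal pair* if $x\in K$ and $y$ lies in the outward normal cone $N_K(x)$.

Let $F$ be a $\nu$-self-concordant barrier for $K$. Thus $F$ is convex and $C^3$ on $\operatorname{int}K$, tends to $+\infty$ at the boundary, and satisfies
$$|D^3F(x)[h,h,h]|\le2\|h\|_x^3,\qquad |DF(x)[h]|\le\sqrt\nu\,\|h\|_x ,$$
where $\|h\|_x^2=\langle\nabla^2F(x)h,h\rangle$. Write $\|\cdot\|_x^*$ for the dual norm. We use the following standard facts [13, Chapter 4]. The Hessian is positive definite, $\nu\ge1$, and

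$$\|h\|_x\le1\Rightarrow x+h\in K,\qquad \|h\|_x\le\tfrac12\Rightarrow\tfrac14\nabla^2F(x)\preceq\nabla^2F(x+h)\preceq4\nabla^2F(x),\tag{2.1}$$

$$\langle\nabla F(x),x'-x\rangle\le\nu\quad(x'\in K),\qquad \langle\nabla F(x+h)-\nabla F(x),h\rangle\ge\frac{\|h\|_x^2}{1+\|h\|_x}.\tag{2.2}$$

Put $\kappa=8\nu+2$. If $x'\in K$ and $\langle\nabla F(x),x-x'\rangle\le\nu$, then

$$\|x'-x\|_x\le\kappa/2,\qquad\text{and}\qquad x'\pm h\in K\Rightarrow\|h\|_x\le\kappa .\tag{2.3}$$

Indeed, if $t=\|x'-x\|_x>1$, then (2.2) at $x+(x'-x)/t$ gives $(\frac12-\frac\nu t)(t-1)\le\nu$, so $t\le4\nu+1$. For the second claim, choose the sign of $h$ so that $\langle\nabla F(x),h\rangle\ge0$, and apply the first to $x'$ and $x'+h$.

**Definition.** A rule assigning a self-concordant barrier $F_K$ to each proper $K\subset\mathbb R^m$ is *natural* if

(N1) $F_{gK}\circ g-F_K$ is constant for every affine bijection $g$;

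(N2) whenever proper sets $K_j$ converge to a proper set $K$ (in the Painlevé–Kuratowski sense), $F_{K_j}\to F_K$ pointwise on $\operatorname{int}K$, up to additive constants.

The *universal* barrier is $\log\operatorname{vol}(K-x)^\circ$ [14]. The *entropic* barrier is the convex conjugate of $y\mapsto\log\int_Ke^{\langle y,x\rangle}dx$ [2]. Both are $m$-self-concordant [5, 12], the unbounded case following by exhaustion. Both satisfy (N1) by a change of variables.

Condition (N2) holds for the universal barrier because the polars converge as convex bodies. For the entropic barrier, the integrals converge by dominated convergence when $y$ is negative on all nonzero recession directions of $K$, and tend to infinity otherwise by Fatou's lemma. Their logarithms therefore epi-converge, and so do the conjugates [17, Theorems 7.17 and 11.34]. This gives (N2).

Let $\Pi(z)$ be the Euclidean projection on $K$, and let $\Pi_r(z)$ minimize $\frac12|x-z|^2+rF(x)$. With $x=\Pi_r(z)$,
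$$z=x+r\nabla F(x),\qquad D\Pi_r(z)=(I+r\nabla^2F(x))^{-1}.$$

**Theorem 2.1** (convergence of the sensitivity of the barrier projection). *If $K$ is proper and $F=F_K$ is given by a natural rule, then for almost every $\bar z\in\mathbb R^m$, $\Pi$ is differentiable at $\bar z$ and, for every $R>0$,*
$$\lim_{r\to0}\ \sup_{|z-\bar z|\le R\sqrt r}\ |D\Pi_r(z)-D\Pi(\bar z)|=0 .$$

The proof is completed in Section 3. The two lemmas of this section hold for any self-concordant barrier. With $H=\nabla^2F(\Pi_r(z))$, define
$$Q(z,r)=H^{-1}+2rI+r^2H,\qquad \mathcal E(z,r)=\{h:\langle Q(z,r)^{-1}h,h\rangle<1\}.$$

**Lemma 2.1** (estimates along the trajectory). *Let $x_r=\Pi_r(z)$, $x_0=\Pi(z)$ and $y_0=z-x_0$, and take local norms at $x_r$. Then*

(a) $|x_r-x_0|\le\sqrt{\nu r}$;

(b) $\|x_0-x_r\|\le\kappa$ *and* $\|y_0\|^*\le\nu r$; *if* $x_0\pm h\in K$ *then* $\|h\|\le\kappa$; *if* $y_0\pm h\in N_K(x_0)$ *then* $\|h\|^*\le\nu r$;

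(c) $\mathcal E(z,r')\subset\kappa\,\mathcal E(z,r)$ *for* $0<r'\le r$;

(d) $\frac12\mathcal E(z,r)\subset\mathcal E(z',r)\subset2\mathcal E(z,r)$ *for* $z'\in z+\frac1{10}\mathcal E(z,r)$.

**Proof.** By (2.2),
$$|x_0-x_r|^2+\langle y_0,x_0-x_r\rangle=\langle z-x_r,x_0-x_r\rangle\le\nu r .$$
Both terms on the left are nonnegative, which gives (a).

Put $f(x)=\frac12|x-z|^2$. Convexity gives $f(x_r)\le f(x_0)+\nu r$ and $r\langle\nabla F(x_r),x_r-x'\rangle\le f(x')-f(x_r)$. Hence (2.3) applies at $x_r$ to every $x'\in K$ with $f(x')\le f(x_r)+\nu r$. Taking $x'=x_0$ gives the primal bounds in (b). The dual bounds follow because, by (2.1), $\|y\|^*\le\langle y,x_0-x_r\rangle$ for all $y\in N_K(x_0)$.

For (c), let $H,H'$ be the Hessians at $x_r,x_{r'}$. Since $f(x_{r'})\le f(x_r)$, (2.1) and (2.3) give $H\preceq\kappa^2H'$. Next, the point $x'=x_0+(r'/r)(x_r-x_0)$ satisfies $f(x')\le f(x_{r'})+\nu r'$, and $x'\pm(r'/r)h\in K$ whenever $\|h\|_{x_r}\le1$. So (2.3) at $x_{r'}$ gives $r'^2H'\preceq\kappa^2r^2H$. Thus $Q(z,r')\preceq\kappa^2Q(z,r)$.

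For (d), the curve $x(t)=\Pi_r(z+th)$ satisfies
$$\|\dot x(t)\|_{x(t)}^2=\langle Q(z+th,r)^{-1}h,h\rangle .\tag{2.4}$$
Take $h=z'-z$. As long as $\|x(t)-x_r\|\le\frac12$, the Hessian and $Q$ change by a factor of at most 4, so $\|\dot x\|\le\frac4{10}$. The condition therefore holds up to $t=1$. ∎

The ellipsoids $\mathcal E(z,r)$ can be very eccentric and need not shrink to a point. They nevertheless have a covering property. Call $z'+\frac1{10}\mathcal E(z',r)$ a *cell*. For measurable $B$ and $R\ge1$, let $\delta_R(B,z)$ be the supremum of the fraction of a cell occupied by $B$, over all $(z',r)$ with $z\in z'+R\,\mathcal E(z',r)$.

**Lemma 2.2** (covering). *For all $t>0$,* $\ |\{z:\delta_R(B,z)>t\}|\le(50\kappa R)^m|B|/t$.

**Proof.** Suppose the cells of $(z,r)$ and $(z',r')$ meet at $z''$, with $r'\le r$. Lemma 2.1 gives
$$\mathcal E(z',r')\subset2\mathcal E(z'',r')\subset2\kappa\mathcal E(z'',r)\subset4\kappa\mathcal E(z,r),$$
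so $z'+R\mathcal E(z',r')\subset z+5\kappa R\,\mathcal E(z,r)$.

Cover a compact subset of the open set $\{\delta_R>t\}$ by finitely many sets $z'+R\mathcal E(z',r')$ whose cells have $B$-fraction above $t$. Select disjoint cells greedily, in order of decreasing $r'$. Their dilates by the factor $50\kappa R$ cover the compact set. ∎

Let $\Phi(z)$ be the smallest face of $K$ containing $\Pi(z)$. Let $\Psi(z)$ be the smallest face of $N_K(\Pi(z))$ containing $z-\Pi(z)$. These closed-valued maps have $\sigma$-compact graphs, so they and their dimensions are measurable. By Lusin's theorem (see [17, Theorem 14.10] for set-valued maps), there are closed sets $\Sigma_k$ with $|\mathbb R^m\setminus\Sigma_k|\le4^{-k}$ on which $D\Pi$ exists and $D\Pi,\Phi,\Psi,\dim\Phi,\dim\Psi$ are continuous.

Call $\bar z$ *typical* if $D\Pi(\bar z)$ exists and
$$\lim_{k\to\infty}\delta_R(\mathbb R^m\setminus\Sigma_k,\bar z)=0\quad\text{for every }R.\tag{2.5}$$
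By Lemma 2.2 with $t=2^{-k}$ and the Borel–Cantelli lemma, almost every point is typical.

## 3. Symmetry of the magnified problem

Theorem 2.1 is immediate for $\bar z\in\operatorname{int}K$, and $\partial K$ is a null set. Fix a typical $\bar z\notin K$, put $\bar x=\Pi(\bar z)$, and let $r_j\to0$. We pass to subsequences freely.

Let $x_j=\Pi_{r_j}(\bar z)$ and write $\nabla^2F(x_j)=O_j\Lambda_jO_j^{\mathrm T}$, with $O_j$ orthogonal and $\Lambda_j$ diagonal. After a fixed rotation, $O_j\to I$. Introduce coordinates $\xi,\eta,\zeta$ for points, normals and their sums by

$$x=x_j+O_j\Lambda_j^{-1/2}\xi,\qquad y=r_jO_j\Lambda_j^{1/2}\eta,\qquad z=z_j(\zeta)\equiv x_j+O_jG_j\zeta,\tag{3.1}$$

where $G_j=\Lambda_j^{-1/2}+r_j\Lambda_j^{1/2}$. Then $z=x+y$ becomes $\zeta=J_j\xi+(I-J_j)\eta$, with $J_j=(I+r_j\Lambda_j)^{-1}$. Let $K_j,F_j$ denote $K,F$ in the coordinate $\xi$.

By (2.1) and (2.3), $K_j$ contains the unit ball and contains no segment $[-h,h]$ with $|h|>\kappa$. So we may assume $K_j\to K_\infty$, a proper set. By (N1) and (N2), $F_j\to F_\infty\equiv F_{K_\infty}$ up to constants. The convergence is locally $C^2$, since self-concordance bounds the third derivatives.

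By Lemma 2.1(c), the $G_j$ are bounded. We may assume
$$J_j\to J,\qquad\Lambda_j^{-1/2}\to P,\qquad r_j\Lambda_j^{1/2}\to P'.$$
Split $\mathbb R^m=E_0\oplus E_1\oplus E_2$ according as the diagonal entry of $J$ equals 1, lies in $(0,1)$, or equals 0. Subscripts $0,1,2$ on $\xi,\eta,\zeta$ denote components. The ranges of $P$ and $P'$ lie in $E_0$ and $E_2$, respectively.

Let $M=(I-J)^{-1}J$ on $E_1$, a positive definite matrix. Identify $\zeta$ with $(p,s,q)=(\zeta_0,(I-J)^{-1}\zeta_1,\zeta_2)$. Say that $(\xi,\eta)$ lies *over* $\zeta$ if $\zeta=J\xi+(I-J)\eta$, that is, if
$$p=\xi_0,\qquad s=\eta_1+M\xi_1,\qquad q=\eta_2 .$$
Let $Z_0$ be the projection of $\operatorname{int}K_\infty$ on $E_0$. Let $Z_2$ be the open cone of those $q\in E_2$ that are negative on every nonzero recession direction of $K_\infty$ lying in $E_2$. Put $Z=Z_0\times E_1\times Z_2$.

The map $T(\xi)=J\xi+(I-J)\nabla F_\infty(\xi)$ is a diffeomorphism of $\operatorname{int}K_\infty$ onto $Z$. To see this, note that $T(\xi)=\zeta$ says that $\xi$ minimizes
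$$F_\infty(\xi)+\tfrac12\langle M\xi_1,\xi_1\rangle-\langle s,\xi_1\rangle-\langle q,\xi_2\rangle\quad\text{subject to }\xi_0=p .$$
The Hessian of this function is positive definite. Along a recession direction, the slope of $F_\infty$ increases strictly to zero, by (2.3). So a minimizer exists exactly when $\zeta\in Z$. It follows that the inverses of $T_j(\xi)=J_j\xi+(I-J_j)\nabla F_j(\xi)$ converge to $T^{-1}$, locally in $C^1$ on $Z$.

Without the barrier we have the value function
$$\varphi(p,s,q)=\max\{\langle s,\xi_1\rangle+\langle q,\xi_2\rangle-\tfrac12\langle M\xi_1,\xi_1\rangle:\ \xi\in K_\infty,\ \xi_0=p\}.$$
It is finite on $Z$, concave in $p$ and convex in $(s,q)$, hence locally Lipschitz [16, Theorem 35.1]. By the optimality conditions, the normal pairs of $K_\infty$ over $\zeta$ are given by
$$(\xi_1,\xi_2)\in\partial_{(s,q)}\varphi(\zeta),\qquad\eta_0\in\partial_p(-\varphi)(\zeta).\tag{3.2}$$
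They exist and are locally bounded, and $\xi_1,\eta_1$ are unique. Call $\zeta\in Z$, and the pair over it, *regular* if the whole pair is unique. Almost every $\zeta$ is regular.

Put $U=PZ$ and $U'=P'Z$. These are relatively open convex sets. A *leaf* is a pair of affine maps $\xi(\alpha)$, $\eta(\beta)$ such that, for all $\alpha\in U$ and $\beta\in U'$,
$$(\xi(\alpha),\eta(\beta))\text{ is a normal pair of }K_\infty,\qquad P\xi(\alpha)=\alpha,\qquad P'\eta(\beta)=\beta .$$

**Lemma 3.1** (structure of the limit at a typical point).

(a) $\varphi=\frac12\langle As,s\rangle+\langle\varphi_1(p,q),s\rangle+\varphi_0(p,q)$, *where $A$ is a locally Lipschitz function of $(Pp,P'q)$ alone.*

(b) $0\notin U'$, *and every regular pair lies on a leaf.*

**Proof.** Let $\Omega\subset Z$ be compact. For $\zeta\in\Omega$ and large $j$, the point $T_j^{-1}(\zeta)$ stays in a compact subset of $\operatorname{int}K_\infty$. So the Hessian of $F$ at $\Pi_{r_j}(z_j(\zeta))$ lies between fixed multiples of the Hessian at $x_j$. This has two consequences.

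First, in the coordinate $\zeta$, the cells of level $r_j$ centered in $\Omega$ lie between balls of fixed radii. Boundedly many of them cover $\Omega$. By (2.5), for all large $j$ and all $k$,
$$|\{\zeta\in\Omega:z_j(\zeta)\notin\Sigma_k\}|\le\varepsilon_k,\qquad\text{where }\varepsilon_k\to0 .\tag{3.3}$$

Second, let $(\xi^j(\zeta),\eta^j(\zeta))$ be the coordinates of $(\Pi(z),z-\Pi(z))$ at $z=z_j(\zeta)$. By Lemma 2.1(b), they are bounded on $\Omega$. Their limit points are normal pairs over $\zeta$, so they converge when $\zeta$ is regular.

(a) On $E_1$, the matrices $r_j\Lambda_j$ converge to an invertible limit. Hence (3.1) gives
$$\partial\xi_1^j/\partial s=\Gamma_j\big(D\Pi(z_j(\zeta))\big)$$
for a convergent sequence of linear maps $\Gamma_j$. The left side tends to $\partial_s^2\varphi$ in the sense of distributions.

Extend $D\Pi|_{\Sigma_k}$ to a continuous function $\Delta_k$, bounded independently of $k$. By (3.3), replacing $D\Pi$ by $\Delta_k$ changes the right side by $O(\varepsilon_k)$ in $L^1(\Omega)$. Moreover $\Delta_k(z_j(\zeta))\to\Delta_k(\bar x+(P+P')\zeta)$, which is constant along $\ker(P+P')$. Letting $j\to\infty$ and then $k\to\infty$ shows that the derivatives of $\partial_s^2\varphi$ along $\ker(P+P')$ vanish. This kernel contains $E_1$, and $Z$ is convex, so (a) follows.

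(b) For $\zeta\in Z$, taking limits in (3.1) shows that $(\bar x+P\zeta,P'\zeta)$ is a normal pair of $K$. Since $Z$ is a product, every element of $U'$ is normal to $K$ at every point of $\bar x+U$. Also $U'$ contains $P'T(0)=\bar z-\bar x\ne0$. As $U'$ is relatively open and normal cones of $K$ contain no line, $0\notin U'$.

By (3.3), for almost every regular $\zeta$ there is a $k$ such that $z_j\equiv z_j(\zeta)\in\Sigma_k$ along a subsequence. Let $z_*\in\Sigma_k$ be the limit. Along this subsequence, the faces $\Phi(z_j),\Psi(z_j)$ converge to $\Phi(z_*),\Psi(z_*)$ and eventually have the same dimensions. The relatively open sets $\bar x+U$ and $U'$ lie in the relative interiors of these limit faces.

Project $\bar x+\alpha$ and $\beta$ orthogonally on the affine hulls of $\Phi(z_j)$ and $\Psi(z_j)$. For fixed $(\alpha,\beta)\in U\times U'$ and large $j$, the projections lie in these faces, so they form a normal pair. The faces also contain relative balls of fixed radius about $\Pi(z_j)$ and $z_j-\Pi(z_j)$. By Lemma 2.1(b), the coordinate changes (3.1) are therefore uniformly Lipschitz on the two affine hulls. In the coordinates $\xi,\eta$, the projections thus converge, along a subsequence, to a leaf through the pair over $\zeta$.

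Finally, any regular pair is a limit of such pairs. The corresponding leaves are bounded, because $K_\infty$ contains no line and its normal pairs satisfy $|\eta|\le\langle\eta,\xi\rangle$. A limit of these leaves is the required leaf. ∎

**Lemma 3.2** (symmetry). *The $E_1$-component of $T^{-1}(p,s,q)$ is an affine function of $s$.*

**Proof.** We construct affine automorphisms of $K_\infty$ that translate $s$.

Let $C\subset\mathbb R\times\mathbb R^m$ be the closed cone generated by $\{1\}\times K_\infty$, and let $C^*$ be its dual cone. Write a normal pair as
$$X=(1,\xi)\in C,\qquad Y=(\langle\eta,\xi\rangle,-\eta)\in C^*,\qquad\langle X,Y\rangle=0,$$
and a leaf $\lambda$ as $X_\lambda(\alpha),Y_\lambda(\beta)$. Put
$$C_2=C\cap(\{0\}\times E_2),\quad C_0^*=C^*\cap(\mathbb R\times E_0),\quad N=\{0\}\times\operatorname{range}P',\quad N^*=\mathbb R\times\operatorname{range}P .$$
Then $N\perp N^*$. Two elementary facts are used repeatedly.

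(F1) The values at two points of a nonnegative affine function on $U$ (or $U'$) are comparable, with a constant that depends only on the points.

(F2) For $n\in N$, the function $\beta\mapsto\langle n,Y_\lambda(\beta)\rangle$ is independent of $\lambda$ and determines $n$. The same holds for $n^*\in N^*$ and $\alpha\mapsto\langle X_\lambda(\alpha),n^*\rangle$.

*Step 1. If one pair on a leaf is regular, all are.* The maps $\xi_0(\alpha)$ and $\eta_2(\beta)$ take values in the closures of $Z_0$ and $Z_2$, and each has an interior value. So the whole leaf lies over $Z$.

Suppose the pair at $(\alpha,\beta)$ is not regular. By (3.2), we can change either $X$ within $\{0\}\times E_2$, or $Y$ within $\mathbb R\times E_0$. In the first case call the new point $\tilde X$. By (F1), it is orthogonal to $Y_\lambda(\beta')$ for every $\beta'$. For any $\alpha'\in U$ and small $t>0$,
$$X_\lambda(\alpha')+t(\tilde X-X_\lambda(\alpha))=(1-t)X_\lambda\Big(\frac{\alpha'-t\alpha}{1-t}\Big)+t\tilde X\in C .$$
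So the pair at $(\alpha',\beta')$ is not regular either. The second case is the same with $X$ and $Y$ exchanged.

*Step 2. Generating sets.* Choose $(\bar\alpha,\bar\beta)\in U\times U'$ at which $A$ is differentiable, and such that regular points are dense in both $Z\cap\{Pp=\bar\alpha\}$ and $Z\cap\{P'q=\bar\beta\}$. Almost every choice is admissible. From now on $A$ denotes $A(\bar\alpha,\bar\beta)$.

Call $Z\cap\{Pp=\bar\alpha,\ P'q=\bar\beta\}$ the *slice*, and let $\mathcal P$ be the set of regular pairs over it. By Step 1, every leaf through a regular pair meets $\mathcal P$. Let $\mathcal X$ consist of $C_2$ and the $X$-parts of $\mathcal P$. Let $\mathcal Y$ consist of $C_0^*$ and the $Y$-parts of $\mathcal P$. Define the subspaces
$$S=\{(\tau,\xi):P\xi=\tau\bar\alpha\},\qquad S^*=\{(h,-\eta):P'\eta\in\mathbb R\bar\beta\}.$$
We claim that, as closed convex cones,

$$\mathcal X\text{ generates }C\cap S,\qquad\mathcal Y\text{ generates }C^*\cap S^*,\qquad C_2\text{ and all regular }X\text{ generate }C.\tag{3.4}$$

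Let $\tilde X$ be nonnegative on $C_0^*$, and let $\tilde Y$ be nonnegative on $C_2$. Add to them small multiples of a fixed pair in $\mathcal P$, and rescale. We may then assume that $\tilde X=(1,\tilde\xi)$ and $\tilde Y=(h,-\tilde\eta)$, with $(\tilde\xi,\tilde\eta)$ over a point of $Z$. For any normal pair $(X,Y)$ over that same point,
$$\langle\tilde X,\tilde Y\rangle=\langle\tilde X,Y\rangle+\langle X,\tilde Y\rangle+\langle M(\tilde\xi_1-\xi_1),\tilde\xi_1-\xi_1\rangle .$$
Suppose $\tilde X\in C\cap S$ and $\tilde Y$ is nonnegative on $\mathcal X$. Choose $(X,Y)$ as a limit of regular pairs with $Pp=\bar\alpha$. Their $X$-parts belong to $\mathcal X$, by Step 1. All three terms are then nonnegative, and separation proves the first claim.

For the second claim, exchange the roles of $\tilde X$ and $\tilde Y$. Here $\tilde Y$ can be scaled so that $P'\tilde\eta=\bar\beta$, because $0\notin U'$. For the third, use all regular pairs.

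*Step 3. A flow on $\mathcal P$.* Fix $v\in E_1$ and move a regular point of the slice to $\zeta(t)=(p,s+tv,q)$.

For $d$ in $E_0$ or $E_2$, the directional derivative $\varphi'(\zeta(t);d)$ is a polynomial in $t$ of degree at most two. By differentiability of $A$, its quadratic coefficient is odd in $d$. So $\varphi'(\zeta(t);d)+\varphi'(\zeta(t);-d)$ is affine in $t$. It has one sign and vanishes at $t=0$, hence vanishes identically. Thus $\zeta(t)$ is regular, and the pair $(X(t),Y(t))$ over it is polynomial in $t$, with

$$\xi_0(t)=\xi_0,\quad\xi_1(t)=\xi_1+tAv,\quad\eta_1(t)=\eta_1+t(v-MAv),\quad\eta_2(t)=\eta_2 .\tag{3.5}$$

Let the elements of $C_2$ and $C_0^*$ stay fixed. This defines a flow on $\mathcal X$ and $\mathcal Y$. We need three properties of it.

On the slice, $\langle\varphi_1,s\rangle+\varphi_0$ is concave in $p$ and convex in $q$ for *every* $s$. So $\varphi_1$ is separately affine there. By (3.2), and since $\bar\beta\ne0$, there are linear maps $\ell,\ell^*$ such that, on $\mathcal X$ and $\mathcal Y$,

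$$X(t)-X(0)\in t\,\ell(\tau,\xi_0)+N,\qquad Y(t)-Y(0)\in t\,\ell^*(\eta_2)+N^*.\tag{3.6}$$

Next,
$$\langle X(t),Y'(t)\rangle\text{ is constant in }t\qquad(X\in\mathcal X,\ Y'\in\mathcal Y).\tag{3.7}$$
This is clear from (3.5) if $X\in C_2$ or $Y'\in C_0^*$. Otherwise the product equals
$$\langle\eta_0',p'-p\rangle+\langle\eta_1',\xi_1'-\xi_1\rangle-\langle q'-q,\xi_2\rangle+\big(\langle q',\xi_2'\rangle-\langle q,\xi_2\rangle\big).$$
The first three terms are affine in $t$, by (3.5) and (3.6). So is the last, because $\langle q,\xi_2\rangle=\varphi-\langle s,\xi_1\rangle+\frac12\langle M\xi_1,\xi_1\rangle$ has the same quadratic coefficient for both pairs. A nonnegative affine function on $\mathbb R$ is constant, which proves (3.7).

Finally, for a single pair in $\mathcal P$, (3.5) gives
$$0\le\langle X(t),Y(t')\rangle\le\langle\xi(t)-\xi(t'),\eta(t)-\eta(t')\rangle=O(|t-t'|^2).\tag{3.8}$$

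*Step 4. The flow is linear.* Suppose $\sum c_iX_i(0)\in N$, with $X_i\in\mathcal X$. By (3.6), $n(t)=\sum c_iX_i(t)$ lies in $N$ for all $t$.

Fix a pair in $\mathcal P$ and, for each $t$, a leaf $\lambda_t$ through its position at time $t$. By (F1) and (3.7), each $\langle X_i(t),Y_{\lambda_t}(\beta)\rangle$ is bounded in $t$. By (F2), $n(t)$ is bounded. It is a polynomial, so it is constant. In the same way, a combination $\sum c_iY_i(t)$ that starts in $N^*$ is constant.

Hence $X(0)+n\mapsto\dot X(0)$ and $Y(0)+n^*\mapsto-\dot Y(0)$ are well-defined linear maps on $\operatorname{span}\mathcal X+N$ and $\operatorname{span}\mathcal Y+N^*$. By (3.5) and (3.7), they are adjoint to each other on these subspaces. They therefore extend to a matrix $L$ and its transpose, and
$$X(t)=e^{tL}X(0),\qquad Y(t)=e^{-tL^{\mathrm T}}Y(0),\qquad LN=0,\qquad L^{\mathrm T}N^*=0 .$$

By (3.4) and duality, $e^{tL}$ preserves $C+S^{*\perp}$, and $e^{-tL^{\mathrm T}}$ preserves $C^*+S^\perp$. Here $S^{*\perp}\subset N$ and $S^\perp\subset N^*$. Both sums are closed, because $C\cap S^{*\perp}=\{0\}$ by the definition of $Z_2$, and because $S$ meets $\operatorname{int}C$.

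*Step 5. Extension beyond the slice.* Let $\lambda$ be a leaf through $(X,Y)\in\mathcal P$, and fix $t$. The set
$$\{(\alpha,n)\in U\times S^{*\perp}:\ e^{tL}X_\lambda(\alpha)+n\in C\}$$
is convex and projects onto $U$. Over $\bar\alpha$ it contains only $n=0$, since $(X(t),Y(t))$ is regular. As $U$ is relatively open, the set is the graph of an affine map $n_{\lambda,t}(\alpha)$. Likewise there is a unique affine map $n^*_{\lambda,t}:U'\to S^\perp$ with $e^{-tL^{\mathrm T}}Y_\lambda+n^*_{\lambda,t}\in C^*$, and it vanishes at $\bar\beta$.

Take two such leaves $\lambda,\mu$ and fix $(\alpha,\beta)$. By (F2),

$$0\le\langle e^{tL}X_\lambda+n_{\lambda,t},\ e^{-t'L^{\mathrm T}}Y_\mu+n^*_{\mu,t'}\rangle=\langle e^{(t-t')L}X_\lambda,Y_\mu\rangle+a_\lambda(t)+a^*_\mu(t'),\tag{3.9}$$

where $a_\lambda(t)=\langle n_{\lambda,t},Y_\lambda\rangle$ and $a^*_\mu(t')=\langle X_\mu,n^*_{\mu,t'}\rangle$.

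For $\mu=\lambda$, (F1) and (3.8) show that (3.9) is $O(|t-t'|^2)$. Therefore $a_\lambda^*=-a_\lambda$, and $a_\lambda$ has the constant derivative $-\Theta_\lambda$, where $\Theta_\lambda=\langle LX_\lambda,Y_\lambda\rangle$. Since $a_\lambda(0)=0$, we get $a_\lambda(t)=-t\Theta_\lambda$.

For $t=t'$, (3.9) now reads $\langle X_\lambda,Y_\mu\rangle-t(\Theta_\lambda-\Theta_\mu)\ge0$ for all real $t$. Hence $\Theta_\lambda=\Theta_\mu$. By (F2), $n_{\lambda,t}(\alpha)=t\,n(\alpha)$, with one affine map $n$ for all the leaves.

Define
$$g_t(1,\xi)=e^{tL}(1,\xi)+t\,n(P\xi).$$
This is a one-parameter group of affine maps of $\{1\}\times\mathbb R^m$. It sends every regular $X$ into $C$, and its linear part fixes $C_2$. By (3.4), it is a group of automorphisms of $K_\infty$.

*Step 6. The barrier.* By (N1), $F_\infty\circ g_t-F_\infty$ is constant. So $\nabla F_\infty$ transforms under $g_t$ by the inverse transpose.

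Since $n(\bar\alpha)=0$ and $n$ has values in $S^{*\perp}$, the action of $g_t$ on $C\cap S$ is $e^{tL}$, and its inverse transpose on $C^*\cap S^*$ is $e^{-tL^{\mathrm T}}$. By (3.4) and linearity, (3.5) therefore describes the motion of $(\xi,\nabla F_\infty(\xi))$ whenever $T(\xi)$ lies in the slice. Here we use (2.2), which gives $(h,-\nabla F_\infty(\xi))\in C^*$ for large $h$.

Thus $T^{-1}(p,s+tv,q)=g_tT^{-1}(p,s,q)$, and the $E_1$-component of this point is affine in $t$. This holds for every $v$ on almost every slice. By continuity it holds throughout $Z$. ∎

**Proof of Theorem 2.1.** The point $z=\bar z+\sqrt{r_j}\,h$ has coordinate $T_j(0)+\sqrt{r_j}\,G_j^{-1}O_j^{\mathrm T}h$. Uniformly for bounded $h$, this tends to
$$\zeta(h)=T(0)+(J(I-J))^{1/2}h\in T(0)+E_1\subset Z .$$
The Hessian of $F$ at $\Pi_{r_j}(z)$ is therefore comparable to that at $x_j$. So every limit point $\hat J$ of $D\Pi_{r_j}(z)$ satisfies $0\preceq\hat J\preceq cJ$ and $0\preceq I-\hat J\preceq c(I-J)$ for some $c$. Hence $\hat J=I$ on $E_0$ and $\hat J=0$ on $E_2$.

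The $E_1$ diagonal block of
$$O_j^{\mathrm T}D\Pi_{r_j}(z)O_j=(r_j\Lambda_j)^{-1/2}\,D(T_j^{-1})\,\sqrt{r_j}\,G_j^{-1}$$
converges, and by Lemma 3.2 its limit does not depend on $h$. Comparing with $h=0$, we conclude that $D\Pi_{r_j}(\bar z+\sqrt{r_j}h)\to J$, uniformly for bounded $h$.

Integrate in $h$, and use Lemma 2.1(a) and the differentiability of $\Pi$ at $\bar z$. This gives $|Jh-D\Pi(\bar z)h|\le2\sqrt\nu$ for all $h$, so $J=D\Pi(\bar z)$. Every sequence $r_j\to0$ has a subsequence with these properties, and the theorem follows. ∎

## 4. Approximation of sensitivity information for a general parametric problem

For $\theta=(\epsilon,c,b,d)$, consider

$$\mathrm P(\theta)\qquad\min_x\ f(x,\epsilon)-c^{\mathrm T}x\quad\text{s.t.}\quad g(x,\epsilon)+b\in K,\quad h(x,\epsilon)+d=0,$$

where $x\in\mathbb R^n$ and $\epsilon\in\mathbb R^k$. No convexity of the problem functions is assumed. A *Kuhn–Tucker triple* $v=(x,u,w)$ has $x$ feasible, $u\in N_K(g+b)$ and $\nabla f-c+\nabla g^{\mathrm T}u+\nabla h^{\mathrm T}w=0$. The penalty function is
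$$W(x,\theta,r)=f-c^{\mathrm T}x+rF(g+b)+|h+d|^2/(2r).$$
To a stationary point $x$ of $W$ we attach the triple $(x,\ r\nabla F(g+b),\ (h+d)/r)$. For the nonnegative orthant, both the universal and the entropic barrier are logarithmic, and $W$ is the function used in [10].

**Theorem 4.1** (convergence of the sensitivity estimates). *If*

(i) *$f,g,h$ are twice continuously differentiable in $(x,\epsilon)$, and*

(ii) *$K$ is proper and $F=F_K$ is given by a natural rule,*

*then for every $\epsilon$ and almost every $(c,b,d)$, each Kuhn–Tucker triple $\bar v$ at $\bar\theta=(\epsilon,c,b,d)$ has a neighborhood $V$ and a matrix $S$ such that*

(a) *for $\theta$ near $\bar\theta$, $\mathrm P(\theta)$ has Kuhn–Tucker triples in $V$, and all of them satisfy*
$$v=\bar v+S(\theta-\bar\theta)+o(|\theta-\bar\theta|);$$

(b) *for each $R$, all small $r>0$ and $|\theta-\bar\theta|\le R\sqrt r$, exactly one stationary point of $W$ has its triple $v(\theta,r)$ in $V$; there $\nabla^2W$ is nonsingular, and uniformly in such $\theta$,*
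$$v(\theta,r)=\bar v+O(\sqrt r),\qquad\partial v(\theta,r)/\partial\theta\to S\quad(r\to0);$$

(c) *if the first component $\bar x$ of $\bar v$ is a local solution of $\mathrm P(\bar\theta)$, then $\nabla^2W$ is positive definite at $x(\bar\theta,r)$ for small $r$.*

In particular, the estimate (1.1) converges to the true derivative.

**Proof.** Put $z=g+b+u$, $y=(x,z,w)$ and $\Pi_0=\Pi$. The Kuhn–Tucker triples ($r=0$) and the stationary points of $W$ ($r>0$) correspond to the zeros of
$$\mathcal F_r(y,\theta)=\big(\nabla f-c+\nabla g^{\mathrm T}(z-\Pi_r(z))+\nabla h^{\mathrm T}w,\ \ g+b-\Pi_r(z),\ \ h+d-rw\big).$$

For fixed $\epsilon$, the equation $\mathcal F_0=0$ expresses $(c,b,d)$ as a locally Lipschitz function of $y$, between spaces of equal dimension. By the area formula [8], such a function maps null sets, and the set where its derivative is singular, to null sets. So for almost every $(c,b,d)$, every zero $\bar y$ has two properties: Theorem 2.1 holds at its component $\bar z$, and $B=D_y\mathcal F_0(\bar y,\bar\theta)$ is nonsingular. The map $\mathcal F_0$ is then differentiable at $(\bar y,\bar\theta)$ in all its arguments.

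Choose a closed ball about $\bar y$ on which $|B^{-1}\mathcal F_0(y,\bar\theta)-(y-\bar y)|\le\frac12|y-\bar y|$. On this ball, Lemma 2.1(a) gives
$$\mathcal F_r(y,\theta)-\mathcal F_0(y,\bar\theta)=O(\sqrt r+|\theta-\bar\theta|).$$
Brouwer's theorem, applied to $y-B^{-1}\mathcal F_r$, yields a zero. Every zero in the ball satisfies $y-\bar y=O(\sqrt r+|\theta-\bar\theta|)$. For $r=0$, differentiability gives $y-\bar y=-B^{-1}D_\theta\mathcal F_0\,(\theta-\bar\theta)+o(|\theta-\bar\theta|)$. Since $u=z-g-b$, this proves (a).

By Theorem 2.1, $D\mathcal F_r\to D\mathcal F_0(\bar y,\bar\theta)$ uniformly on balls of radius $O(\sqrt r)$. So $\mathcal F_r(\cdot,\theta)$ is injective on such a ball, and the zero is unique. The implicit function theorem gives $\partial y/\partial\theta\to-B^{-1}D_\theta\mathcal F_0$. Eliminating $z$ and $w$ shows that $\nabla^2W$ is nonsingular. This proves (b).

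For (c), the multipliers of $\bar x$ form a convex set in which $(\bar u,\bar w)$ is isolated, so they are unique. Hence no nonzero $(u,w)$ with $u\in N_K(g+b)$ satisfies $\nabla g^{\mathrm T}u+\nabla h^{\mathrm T}w=0$ at $\bar x$. This is Robinson's constraint qualification. It provides multipliers for nearby local solutions, and feasible points arbitrarily near $\bar x$ with $g+b\in\operatorname{int}K$.

Consider Kuhn–Tucker points, or stationary points of $W$ with $r\to0$, that tend to $\bar x$. By (2.2), their multipliers are bounded, since a normalized limit would otherwise violate the qualification. So the multipliers tend to $(\bar u,\bar w)$. By (a), $\bar x$ is therefore a strict local solution. The usual argument [11] now shows that the minimizers of $W$ on a small closed ball about $\bar x$ tend to $\bar x$. By (b) they equal $x(\bar\theta,r)$, where $\nabla^2W$ is thus semidefinite and nonsingular. ∎

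## 5. Examples and extensions

**Example 1** (self-concordance is not enough). Let $K=\{x\in\mathbb R^2:\sigma\equiv x_2-x_1^2/2\ge0\}$, and minimize $x_2-\epsilon x_1$ over $K$. The hypotheses of [10] on the problem hold for every $\epsilon$, and $dx_1/d\epsilon=1$.

Take a smooth function $\chi$ that is supported in $(-5,5)$ and equals 1 on $[-4,4]$. Put
$$F=-2\log\sigma+\delta\psi,\qquad\psi=\sum_{k\ge1}\chi(\log\sigma+10k)\cos(e^{5k}x_1+\log\sigma).$$
The maps $(x_1,\sigma)\mapsto(a+tx_1,t^2\sigma)$ are affine in $x$ and act transitively on $\operatorname{int}K$. The compositions of $\psi$ with them are uniformly bounded in $C^3$ near $(0,1)$. So the first three derivatives of $\psi$ are bounded in the local norm of the 1-self-concordant barrier $-\log\sigma$. Hence $F$ is a 3-self-concordant barrier for small $\delta>0$.

In the variables $(x_1,\sigma)$ we have $W=x_1^2/2-\epsilon x_1+\sigma+rF$. At the minimizer,
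$$\sigma=2r(1+O(\delta)),\quad x_1=\epsilon+O(\delta\sqrt r),\quad W_{x_1\sigma}=O(\delta/\sqrt r),\quad W_{\sigma\sigma}=\frac{1+O(\delta)}{2r}.$$
When $|\log\sigma+10k|\le4$, it follows that
$$(\partial x_1/\partial\epsilon)^{-1}=1-\delta\,re^{10k}\cos\big(e^{5k}\epsilon+\log\sigma+O(\delta)\big)+O(\delta^2).$$
On each such range of $r$ we have $re^{10k}\ge e^{-4}/3$, and the cosine takes both values $\pm1$. So for small fixed $\delta$, the estimate has no limit *for any* $\epsilon$. Small changes of $c$ and $b$ only rescale and translate the problem or shift $\epsilon$. Thus Theorem 4.1 fails for this barrier.

**Example 2** (the exceptional set is needed). Let $K=\{x\in\mathbb R^3:x_2\ge x_1^2/2,\ |x_3|\le x_2\}$, and minimize $x_2-\epsilon_1x_1-\epsilon_2x_3$. The solutions have $x_1=\epsilon_1/(1-|\epsilon_2|)$ and $x_2,x_3=O(|\epsilon|^2)$. They are therefore differentiable at $\epsilon=0$, with $\partial x_1/\partial\epsilon_1=1$.

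For the entropic barrier, the estimate at $\epsilon=0$ is $r^{-1}$ times the variance of $x_1$ under the density proportional to $e^{-x_2/r}$ on $K$. The marginal density of $x_1$ is proportional to $(r+x_1^2/2)e^{-x_1^2/(2r)}$. The estimate is thus $5/3$ for every $r$.

The oscillation seen in Example 1 suggests averaging along the trajectory.

**Theorem 5.1** (averaged estimates for an arbitrary barrier). *Let $F$ be any self-concordant barrier of a proper set $K$, and let $r_k=\gamma^k$ with $0<\gamma<1$. Then for almost every $z$,*
$$\frac1l\sum_{k=1}^lD\Pi_{r_k}(z)\to D\Pi(z)\qquad(l\to\infty).$$

**Proof.** Since $Q\succeq4rI$, (2.4) and self-concordance give $D^2\Pi_r=O(r^{-1/2})$. Let $e_k$ be the difference between $\Pi_{r_k}$ and a mollification of $\Pi$ at scale $\sqrt{r_k}$. Then $e_k=O(r_k^{1/2})$, $De_k=O(1)$ and $D^2e_k=O(r_k^{-1/2})$.

Let $d_k$ be a fixed entry of $De_k$, and let $\chi\ge0$ be smooth with compact support. Integration by parts gives $\int\chi\,d_kd_{k'}=O(\gamma^{|k-k'|/2})$. Hence $\int\chi\,(l^{-1}\sum_{k\le l}d_k)^2=O(1/l)$. The averages tend to zero almost everywhere along the squares $l=i^2$, and then along all $l$ because the $d_k$ are bounded. The mollified derivatives tend to $D\Pi$ at its Lebesgue points. ∎

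For the entropic barrier, Theorem 4.1 gives a form of Laplace's approximation that needs no smoothness and no nonsingular Hessian.

**Corollary 5.1** (low temperature fluctuations). *Let $\phi$ be a closed convex function on $\mathbb R^n$ such that $\operatorname{dom}\phi$ and $\operatorname{dom}\phi^*$ have interior points. Let $X_r$ have density proportional to $\exp[(\langle\epsilon,x\rangle-\phi(x))/r]$. Then for almost every $\epsilon\in\operatorname{int}\operatorname{dom}\phi^*$, as $r\to0$,*
$$r^{-1}\operatorname{Cov}X_r\to\nabla^2\phi^*(\epsilon),$$
*and $(X_r-\mathbb EX_r)/\sqrt r$ converges in law to the centered, possibly degenerate, normal distribution with that covariance.*

**Proof.** Apply Theorem 4.1 to the maximization of a linear function $c$ over $K=\operatorname{epi}\phi$. The shift $b$ only translates the problem, and scaling $c$ only rescales $r$. So the conclusions hold at $c=(\epsilon,-1)$ for almost every $\epsilon$.

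The first $n$ coordinates of the solutions form $\partial\phi^*(\epsilon)$. Those of the barrier minimizer are $\mathbb EX_r$, whose derivative in $\epsilon$ is $r^{-1}\operatorname{Cov}X_r$. This proves the first claim.

The logarithmic moment generating function of $(X_r-\mathbb EX_r)/\sqrt r$ has, at $h$, the Hessian $r^{-1}\operatorname{Cov}X_r$ computed for the parameter $\epsilon+\sqrt r\,h$. The uniformity in Theorem 4.1(b) gives the second claim. ∎

## 6. A note on implementation and related results

Once the barrier Hessian is available, the estimate (1.1) costs one linear solve per parameter, as in [10]. The universal and entropic barriers are, however, expensive to evaluate on general sets. We make no claim of efficiency and give no rate of convergence.

Several ingredients have earlier sources.

- The map $\Pi_r$ is the barrier-based smoothing of the projection studied by Chua and Li [6].
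- Generic regularity through a Sard-type theorem goes back to Spingarn and Rockafellar [19]; see [7] for semialgebraic problems. Theorem 4.1(a) is of this kind, and the new content is part (b).
- Affine magnification of convex sets goes back to Benzécri [1]. At a point of finite positive curvature the limit is a paraboloid, and Laplace's approximation is classical there.
- Lemma 2.2 is modeled on the covering properties of Macbeath regions [9] and of sections of convex functions [3].
- The measure theory of the faces of a convex function was studied by Caravenna and Daneri [4].
- Example 1 and Theorem 5.1 use the classical methods of lacunary series and almost orthogonal sums.

The part we believe to be new is Section 3. It produces a symmetry group almost everywhere, including on sets of positive measure where zero, finite and infinite curvatures occur together and the magnified sets need not converge.
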